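# A Short Proof of Selection Consistency for Leverage-Based Subdata Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Wang (2022) showed that the Bayesian information criterion, computed on a well-conditioned set of high-leverage observations, identifies the true linear model with probability tending to one. Their theorem assumes a fixed number of covariates, a positive definite limiting Gram matrix, and a lower bound on the signal in terms of the selected leverage scores. We prove it from one inequality that counts missed and spurious variables together. The proof does not separate underfitted from overfitted models, and it takes no union bound over candidates. Its only probabilistic tools are Markov's inequality and the weak law of large numbers. It applies to independent and identically distributed errors with finite positive variance, and it needs no assumption on the fitted variances. With a finite fourth moment as well, the same inequality bounds the mean squared error after selection.

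**Keywords** Basic inequality · Bayesian information criterion · Leverage scores · Selection consistency · Subdata

**Mathematics Subject Classification (2010)** 62J05 · 62K05

## 1 Introduction

Comparing many regression models is expensive when the data set is large, so it is natural to make the comparison on a small informative subset. Wang et al. (2019) developed deterministic subdata selection for a given linear model, and Papailiopoulos et al. (2014) analyzed deterministic leverage score sampling for matrix approximation. Yu and Wang (2022) combined leverage-based selection with the Bayesian information criterion (BIC) of Schwarz (1978). Their main result, Theorem 3, states that this procedure is selection consistent in fixed dimension, even for coefficients that shrink at a suitable rate. Chasiotis and Karlis (2023) later studied variants of the algorithm numerically.

Two kinds of argument are relevant to such a result. The first classifies the competitors of the true model. Those that omit an active variable are excluded through their bias, and those that add inactive variables are excluded through the penalty. See Nishii (1984); Shao (1997); Wang et al. (2009); Luo and Chen (2013); and, for a recent version with three classes, Zhang et al. (2026). Several of these works allow growing dimension, which we do not consider. The proof of Yu and Wang (2022) is of this kind. After an eigenvalue lemma, it bounds the bias of each incorrect model through an augmented design and invokes an expansion from Shao (1997). It then treats the larger correct models with the chi-squared limit of the likelihood ratio.

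The second kind of argument examines only the minimizer, through a so-called basic inequality. Rigollet and Hütter (2023, Theorem 2.14) use this standard device to bound the prediction error of $\ell_0$-penalized least squares. The closest precedent for our argument is Zhang and Zhang (2012, Theorem 4), who obtain selection consistency for that estimator by bounding missed and spurious variables together. Their analysis goes through a sparsity bound and the oracle least squares estimator. Both works penalize the residual sum of squares itself, at a prescribed level that must match the noise. The criterion considered here penalizes its logarithm, so every candidate brings its own variance estimate.

We borrow the basic inequality and the joint count from this second line of work, and we reprove the trace bound of Yu and Wang (2022) in one display. Our contribution is the observation that exponentiating BIC and comparing with the true coefficient vector removes all model-specific random quantities, including the variance estimates. Only the length of the noise vector and the length of one projection of it remain to be controlled. The case distinction, the bias calculation, the union bound and the two cited asymptotic results all become unnecessary. We know of no earlier proof for the logarithmic criterion with so few ingredients.

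Section 2 fixes the notation. Section 3 recalls the algorithm and explains the idea of the proof. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Preliminaries

Consider the model

$$y_i=\beta_{\rm int}+x_i^{\rm T}\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where the errors are independent draws from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. The $n\times p$ matrix $X$ with rows $x_i^{\rm T}$ is nonrandom, has rank $p$, and has centered columns. The dimension $p$ is fixed, while $X$ and $\beta$ may change with $n$.

Following Yu and Wang (2022), we center the responses at their full data mean. A set $\Gamma$ of $r$ rows chosen from $X$ alone then gives subdata satisfying

$$Y^*=X^*\beta+e,\qquad e=\varepsilon^*-\bar\varepsilon\mathbf 1, \tag{2}$$

where $\varepsilon^*=(\varepsilon_i)_{i\in\Gamma}$ and $\bar\varepsilon$ is the mean of all $n$ errors.

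Let $\mathcal M$ be a family of subsets of $\{1,\ldots,p\}$ that includes the full set. A candidate $S\in\mathcal M$ is *correct* if $\beta$ vanishes outside $S$. The *true model* $S_t$ is the correct candidate of smallest size, and we put $\beta_{\min}=\min_{j\in S_t}|\beta_j|$. When $\beta_{\min}>0$, the set $S_t$ is the support of $\beta$ and is therefore unique. Conditions on $\beta_{\min}$ are vacuous if $S_t$ is empty.

Write ${\rm RSS}(S)$ for the minimum of $\|Y^*-X^*u\|^2$ over vectors $u$ that vanish outside $S$. The selected model is

$$\hat S\in\arg\min_{S\in\mathcal M}\left\{r\log\big({\rm RSS}(S)/r\big)+\#(S)\log r\right\}, \tag{3}$$

with any rule for breaking ties and with $\log 0=-\infty$. Let $\hat\beta\in\mathbb R^p$ be the least squares estimator under $\hat S$, with zeros outside $\hat S$.

## 3 Motivation and Methodology

Let $X=U\Sigma V^{\rm T}$ be the thin singular value decomposition. The leverage scores are the squared lengths of the rows of $U$, ordered as $h_{(11)}\ge\cdots\ge h_{(nn)}$. Denote by $U_\Gamma$ the rows of $U$ indexed by $\Gamma$, and by $\kappa(\cdot)$ the ratio of the largest to the smallest eigenvalue.

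Fix $T\ge1$. Algorithm 1 of Yu and Wang (2022) adds rows to $\Gamma$ in decreasing order of leverage. It stops when a target size has been passed and $\kappa(U_\Gamma^{\rm T}U_\Gamma)<T$, or when all rows have been taken, in which case $U_\Gamma^{\rm T}U_\Gamma=I_p$. As in their criterion and their proofs, $r$ denotes the number of rows actually selected. We need only two properties of the output, both immediate from this description:

$$\kappa(U_\Gamma^{\rm T}U_\Gamma)\le T,\qquad {\rm tr}(U_\Gamma^{\rm T}U_\Gamma)=\sum_{i=1}^r h_{(ii)}=:L_r. \tag{4}$$

The proof concerns the number of missed variables, the number of spurious variables, and the error in the fitted mean:

$$a=\#(S_t\setminus\hat S),\qquad b=\#(\hat S\setminus S_t),\qquad v=X^*(\hat\beta-\beta). \tag{5}$$

The idea is to measure $\|v\|^2/2$ in units of $\sigma^2\log r$. The selected model saves $a-b$ parameters relative to the true one, so BIC allows this error to be at most $a-b+o_P(1)$ units. On the other hand, a strong enough signal makes each missed variable cost at least two units. Hence $2a\le a-b+o_P(1)$, and the nonnegative integer $a+b$ must vanish with probability tending to one.

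## 4 Selection Consistency and Parameter Estimation

All limits are taken as $n\to\infty$ and $r\to\infty$, with no restriction on their relative growth beyond $r\le n$.

**Theorem 1** *In the setting of Section 2, let the subdata be selected as in Section 3. Suppose that $n^{-1}X^{\rm T}X$ converges to a positive definite matrix and that*

$$\frac{nL_r\beta_{\min}^2}{\log r}\to\infty. \tag{6}$$

*Then $P(\hat S=S_t)\to1$.*

Theorem 1 contains Theorem 3 of Yu and Wang (2022). The design condition, the signal condition (6), the criterion and the conclusion are theirs, and the candidates need not be nested. Their remaining assumptions, that the errors are normal and that the fitted variances tend neither to zero nor to infinity, are not used. The proof also accounts for the dependence that centering creates among the entries of $e$.

**Remark 1** The short argument gives the sharp constant as well. For any full-rank subdata chosen from $X$ alone, put

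$$K=\frac{\lambda_{\min}(X^{*\rm T}X^*)\,\beta_{\min}^2}{\sigma^2\log r}.$$

In the setting of Section 2, $\liminf K>1$ suffices for $P(\hat S=S_t)\to1$. No smaller constant suffices in general. Both claims are proved in the Appendix.

The inequality behind Theorem 1 also controls the estimator.

**Theorem 2** *Suppose that the conditions of Theorem 1 hold and that $E\varepsilon_1^4<\infty$. Then*

$$E\|\hat\beta-\beta\|^2=O\left(\frac1{nL_r}\right).$$

This is the rate in Theorem 4 of Yu and Wang (2022). That statement does not list condition (6), and its proof bounds the variance under a fixed candidate model. Theorem 2 assumes (6) and bounds the mean squared error under the random model $\hat S$, including the event that the selection is wrong.

## 5 Conclusion and remarks

Selection consistency of BIC on leverage-based subdata follows from one comparison between the selected fit and the true coefficient vector. The algorithm enters only through a lower bound on the smallest eigenvalue of $X^{*\rm T}X^*$. By Remark 1, the same proof serves any other rule that ignores the responses and admits such a bound.

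Like the original theorem, our results require a fixed dimension and a correctly specified linear model. Projecting the noise onto all $p$ columns at once is what removes the union bound, and this step becomes wasteful when $p$ is comparable to $\log r$ or larger.

## Appendix

## A Technical details

**Proof of Theorem 1.** Let $a$, $b$ and $v$ be as in (5), and let $H$ be the orthogonal projection onto the column space of $X^*$.

*The design.* By (4), $L_r\le pT\lambda_{\min}(U_\Gamma^{\rm T}U_\Gamma)$. Since $X^*=U_\Gamma\Sigma V^{\rm T}$ and $\|\Sigma V^{\rm T}u\|=\|Xu\|$ for every $u$, there is a constant $c>0$ such that, for all large $n$,

$$\|v\|^2\ge\frac{L_r}{pT}\|X(\hat\beta-\beta)\|^2\ge c\,nL_r\|\hat\beta-\beta\|^2\ge c\,nL_r\beta_{\min}^2\,a\ge4a\sigma^2\log r. \tag{A.1}$$

The third inequality holds because $\hat\beta_j=0$ for each missed variable $j$, and the last follows from (6).

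*The noise.* The vector $e$ has mean zero and covariance $\sigma^2(I_r-\mathbf 1\mathbf 1^{\rm T}/n)\le\sigma^2I_r$, and $H$ is nonrandom with rank at most $p$. Writing $\bar\varepsilon^*$ for the mean of the $r$ selected errors, we get from these facts and the weak law of large numbers that

$$E\|He\|^2\le p\sigma^2,\qquad \frac{\|e\|^2}{r}=\frac{\|\varepsilon^*\|^2}{r}-2\bar\varepsilon^*\bar\varepsilon+\bar\varepsilon^2\xrightarrow{P}\sigma^2. \tag{A.2}$$

*The comparison.* Exponentiating (3) shows that $\hat S$ minimizes $r^{\#(S)/r}\,{\rm RSS}(S)$. We have ${\rm RSS}(\hat S)=\|e-v\|^2$, and ${\rm RSS}(S_t)\le\|e\|^2$ because $\beta$ vanishes outside $S_t$. As $\#(S_t)-\#(\hat S)=a-b$, it follows that

$$\|e-v\|^2\le r^{(a-b)/r}\|e\|^2.$$

Expand the square and use $2e^{\rm T}v=2(He)^{\rm T}v\le2\|He\|^2+\|v\|^2/2$ to obtain

$$\tfrac12\|v\|^2\le2\|He\|^2+\big(r^{(a-b)/r}-1\big)\|e\|^2. \tag{A.3}$$

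Uniformly in $|d|\le p$, we have $r^{d/r}-1=\{d+o(1)\}(\log r)/r$. By (A.2) and Markov's inequality, the right side of (A.3) is therefore $\{a-b+o_P(1)\}\sigma^2\log r$. By (A.1), the left side is at least $2a\sigma^2\log r$. Thus $a+b\le o_P(1)$, and

$$P(\hat S\ne S_t)=P(a+b\ge1)\to0.\qquad\square$$

**Proof of Remark 1.** Choose a fixed $\eta\in(0,1)$ with $(1-\eta)K\ge1+\eta$ for all large $n$. In the preceding proof, replace (A.1) by $\|v\|^2\ge Ka\sigma^2\log r$, and bound the cross term by $2e^{\rm T}v\le\eta^{-1}\|He\|^2+\eta\|v\|^2$. This gives $(1+\eta)a\le a-b+o_P(1)$. Hence $\eta(a+b)\le o_P(1)$, which proves sufficiency.

For the second claim, take $p=1$ and $\mathcal M=\{\emptyset,\{1\}\}$, and choose $\beta$ so that $K$ equals a constant $K_0\in(0,1)$. By (A.2),

$$\begin{aligned}
{\rm RSS}(\emptyset)-{\rm RSS}(\{1\})&=\|X^*\beta+He\|^2=\{K_0+o_P(1)\}\sigma^2\log r,\\
{\rm RSS}(\{1\})&=\|e\|^2-\|He\|^2=\{1+o_P(1)\}r\sigma^2.
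\end{aligned}$$

The criterion (3) at $\emptyset$ minus its value at $\{1\}$ is then $\{K_0-1+o_P(1)\}\log r$. So the incorrect empty model is selected with probability tending to one. $\square$

**Proof of Theorem 2.** Put $s^2=\|e\|^2/r$. Since $\exp(x)-1\le2x$ on $[0,1]$, we have $r^{(a-b)/r}-1\le2a(\log r)/r$ once $p\log r\le r$. Inequality (A.3) then yields

$$\tfrac12\|v\|^2\le2\|He\|^2+2a\sigma^2\log r+2p|s^2-\sigma^2|\log r.$$

By (6), inequality (A.1) also holds with 8 in place of 4 for all large $n$. The middle term above is then at most $\|v\|^2/4$, so

$$E\|v\|^2\le8p\sigma^2+8p(\log r)\,E|s^2-\sigma^2|.$$

Applying the Cauchy–Schwarz inequality to the expansion in (A.2), and using $r\le n$, gives

$$E|s^2-\sigma^2|\le(E\varepsilon_1^4/r)^{1/2}+3\sigma^2/r.$$

Hence $E\|v\|^2=O(1)$. The result follows because $\|\hat\beta-\beta\|^2\le\|v\|^2/(c\,nL_r)$ by (A.1). $\square$
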